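\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[top=3cm,bottom=3.5cm,left=2.5cm,right=2.5cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dK}{\delta_{Kol}}
\newcommand{\dT}{\delta_{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\textbf{Universal two-sided Berry-Ess\'een bounds for the drift MLE in the $\alpha$-Brownian bridge and in linear Gaussian models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\widetilde\alpha_t$ be the maximum likelihood estimator (MLE) of the parameter of an $\alpha$-Brownian bridge observed on $[0,t]$, $t<T$. For fixed $\alpha>\frac12$, Es-Sebaiy and Moustaaid showed that its Kolmogorov distance to normality has order $|\log(T-t)|^{-1/2}$. We prove a two-sided bound, with absolute constants, for every system of independent linear diffusions started at zero in which the coefficient of $\alpha$ keeps one sign. At every parameter value and horizon, the Kolmogorov and total variation distances both have order $|\cI'|/\cI^{3/2}+\cV/\cI^2$. Here $\cI$ is the Fisher information and $\cV$ is the variance of the observed information. For an arbitrary linear, path-dependent drift, the same quantity is the exact locally uniform rate, and the MLE is asymptotically standard normal if and only if $\cV/\cI^2\to0$. For the bridge we obtain the rate for all $\alpha$, $t$ and numbers of paths, as well as the exact asymptotic constants when $\alpha>\frac12$.
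\end{abstract}

\noindent{\bf Keywords:} $\alpha$-Brownian bridge, MLE, Kolmogorov distance, total variation distance, Fisher information, Volterra operator.

\noindent{\bf 2020 Mathematics Subject Classification:} 60F05; 60G15; 62F12; 62M05.

\section{Introduction}

Let $T>0$ and let $W$ be a standard Brownian motion. The $\alpha$-Brownian bridge with unknown parameter $\alpha\in\R$ is the process that solves
\begin{equation}\label{bridge}
X_0=0,\qquad dX_s=-\alpha\frac{X_s}{T-s}\,ds+dW_s,\qquad 0\le s<T.
\end{equation}
The model goes back to the work of \citet{BS} on arbitrage in futures markets. If the path is recorded up to a time $t<T$, the maximum likelihood estimator (MLE) of $\alpha$ is
\[
\widetilde\alpha_t=-\int_0^t\frac{X_s}{T-s}\,dX_s\bigg/\int_0^t\frac{X_s^2}{(T-s)^2}\,ds .
\]
The following facts are known for fixed $\alpha$, as $t\uparrow T$.
\begin{itemize}
\item The rescaled error has a Cauchy limit if $\alpha<\frac12$, a Dickey--Fuller limit if $\alpha=\frac12$, and a normal limit if $\alpha>\frac12$; see \citet{BP11}.
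\item For the equation $dX_s=\alpha b(s)X_s\,ds+\sigma(s)\,dW_s$, \citet{BP10} give sufficient conditions for each of these three limits.
\item If $\alpha>\frac12$ and $Z$ is standard normal, \citet[Theorem 1]{EM} prove that, for $t$ close enough to $T$,
\begin{equation}\label{EM}
\frac{c_{\alpha,T}}{\sqrt{|\log(T-t)|}}\le
d_{Kol}\left(\sqrt{\frac{|\log(T-t)|}{2\alpha-1}}\,(\alpha-\widetilde\alpha_t),Z\right)
\le\frac{C_{\alpha,T}}{\sqrt{|\log(T-t)|}} .
\end{equation}
\end{itemize}

Our purpose is to replace \eqref{EM} by an inequality that holds at every parameter value and horizon, in total variation as well, with constants that do not depend on the model. We consider any $\R^N$-valued process on $[0,t]$ whose drift is a linear functional of its past:
\begin{equation}\label{model}
X_0=0,\qquad dX_s=\alpha U_s\,ds+dW_s,\qquad U_s=\int_0^sK(s,r)\,dX_r .
\end{equation}
Here $W$ is $N$-dimensional, and $K$ is a known, nonzero, square integrable $N\times N$ matrix kernel. The bridge corresponds to $K(s,r)=-1/(T-s)$. Delay equations are included, and so are the systems
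\begin{equation}\label{system}
Y^k_0=0,\qquad dY^k_s=\big(h_k(s)+\alpha b_k(s)\big)Y^k_s\,ds+\sigma_k(s)\,dW^k_s,\qquad k=1,\dots,N,
\end{equation}
where $h_k,b_k,\sigma_k,1/\sigma_k$ are known bounded measurable functions on $[0,t]$ and the $b_k$ do not all vanish a.e. To see this, put $dX^k_s=(dY^k_s-h_k(s)Y^k_s\,ds)/\sigma_k(s)$. We call \eqref{system} \emph{one-signed} if all the $b_k$ are nonnegative or all are nonpositive. Examples are the bridge, the Ornstein--Uhlenbeck process, and the first $N$ Fourier modes of a stochastic heat equation.

In \eqref{model} the MLE is $\widetilde\alpha_t=\int_0^tU_s\cdot dX_s\big/\int_0^t|U_s|^2ds$. Define
\[
\cI(\alpha)=\E_\alpha\int_0^t|U_s|^2ds,\qquad
\cV(\alpha)=\Var_\alpha\int_0^t|U_s|^2ds,\qquad
\Delta(\alpha)=\frac{|\cI'(\alpha)|}{\cI(\alpha)^{3/2}}+\frac{\cV(\alpha)}{\cI(\alpha)^2}.
\]
Let $\dK(\alpha)$ and $\dT(\alpha)$ be the Kolmogorov and total variation distances between $Z$ and $\sqrt{\cI(\alpha)}\,(\widetilde\alpha_t-\alpha)$ when $\alpha$ is the true value. Theorem \ref{main} provides absolute constants $c,C>0$ such that every one-signed system satisfies
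\begin{equation}\label{goal}
c\,\Delta(\alpha)\le\dK(\alpha)\le\dT(\alpha)\le C\,\Delta(\alpha)\qquad\text{for all }\alpha,\ t,\ N .
\end{equation}
For a general model \eqref{model} the upper bound remains true. The lower bound can fail at a given $\alpha$, but it always holds for the largest error within one standard error of $\alpha$. We also show that $\cV/\cI^2\to0$ is necessary and sufficient for a standard normal limit.

Theorem \ref{bridgethm} evaluates \eqref{goal} for $N$ independent bridges. The result is uniform through the critical value $\alpha=\frac12$. It also shows that the distance in \eqref{EM} equals
\[
\sqrt{\frac{2}{\pi e\,(2\alpha-1)\,|\log(T-t)|}}+O\left(\frac1{|\log(T-t)|}\right).
\]

We now compare this with related work. For the ergodic Ornstein--Uhlenbeck process, the upper bound of the right order is due to \citet{Bishwal} and the lower bound to \citet{KPb}. The bridge is a rescaled and time-changed Ornstein--Uhlenbeck process; see \citet{BK} for such representations. For one path and fixed $\alpha>\frac12$, the Kolmogorov constant above can therefore also be extracted from classical Edgeworth expansions, such as that of \citet{Yoshida}. Their leading polynomial $1+z^2$ already appears for autoregressions in \citet{Phillips}. The main contribution of this paper is thus Theorem \ref{main}, and especially its lower bounds and its necessity statement.

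The closest general results are those of \citet{KPa} on ratios of Gaussian functionals, from which \eqref{EM} was derived; see also \citet{KPc} and \citet{EA}. For one-signed systems, the upper bound of \citet{KPa} is at least of order $\sqrt{\cV}/\cI$. Their lower bound requires the third cumulant of the normalized score to have that same order. The true rate $\Delta$ can be as small as $\cV/\cI^2$, and Theorem \ref{bridgethm} shows that this happens for bridges.

The form of \eqref{goal} is inspired by the optimal fourth moment theorem of \citet{BBNP} and \citet{NP15}; for later developments see \citet{MPS} and \citet{CCL}. That theorem applies to the numerator of the MLE. In the ratio, the error of the numerator can be cancelled by the denominator, as Remark \ref{sign} shows. We use the causal structure of \eqref{model} to control this cancellation, both when the denominator is nearly constant (Lemma \ref{nocancel}) and when it is not (Lemma \ref{rigid}).

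Section 2 collects the facts about operators and double Wiener integrals that we use. Section 3 proves five lemmas and then the two theorems.

\section{Preliminaries}

We work on $\mathfrak H=L^2([0,t];\R^N)$. General references are \citet{Simon} and \citet{GK} for operators, and \citet{NP12} for Wiener chaos.

\medskip\noindent$\bullet$ \textbf{Schatten norms.} We write $\|A\|=\|A\|_\infty$ for the operator norm, $\|A\|_p$ for the Schatten $p$-norm, and $\langle A,B\rangle=\tr(AB^*)$. A \emph{word of length $k$} in $A$ is a product of $k$ factors, each equal to $A$ or $A^*$. By H\"older's inequality, such a word $\mathsf w$ satisfies
\begin{equation}\label{word}
|\tr\mathsf w|\le\|A\|^{k-4}\|A\|_4^4\qquad(k\ge4).
\end{equation}
Let $A$ be Hilbert--Schmidt, with nonzero complex eigenvalues $\lambda_j$ counted with algebraic multiplicity. Then $\sum_j|\lambda_j|^2<\infty$, and Lidskii's theorem gives $\tr A^k=\sum_j\lambda_j^k$ for $k\ge2$.

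\medskip\noindent$\bullet$ \textbf{Volterra operators.} By a Volterra operator we mean $Kf(s)=\int_0^sK(s,r)f(r)\,dr$ with a square integrable kernel. These operators form a closed subalgebra of the Hilbert--Schmidt class. Each has spectrum $\{0\}$, so
\begin{equation}\label{trzero}
\tr K^k=0\qquad(k\ge2).
\end{equation}
For every real $\alpha$, the operator $K_\alpha:=K(1-\alpha K)^{-1}=\sum_{j\ge0}\alpha^jK^{j+1}$ is again Volterra. The resolvent identity gives
\begin{equation}\label{resolvent}
K_\beta=K_\alpha\big(1-(\beta-\alpha)K_\alpha\big)^{-1},\qquad \partial_\alpha^jK_\alpha=j!\,K_\alpha^{j+1}.
\end{equation}

\medskip\noindent$\bullet$ \textbf{The second Wiener chaos.} Let $Q$ be a symmetric Hilbert--Schmidt operator, with an orthonormal eigenbasis $(e_j)$ and eigenvalues $(\mu_j)$. The double Wiener integral of its kernel is
\begin{equation}\label{diag}
I_2(Q)=\sum_j\mu_j(\xi_j^2-1),\qquad \xi_j=\int_0^te_j(s)\cdot dW_s .
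\end{equation}
Its cumulant of order $k\ge2$ is $2^{k-1}(k-1)!\tr Q^k$, and its moment generating function is finite near $0$. In particular, $Y=I_2(Q)$ satisfies $\E Y^4\le15(\E Y^2)^2$. H\"older's inequality then gives $(\E|Y|)^2\ge\E Y^2/15$. Since $\E Y^+=\frac12\E|Y|$, we get for $Q\ne0$
\begin{equation}\label{PZ}
\Pp(Y>0)\ge(\E Y^+)^2/\E Y^2\ge1/60 .
\end{equation}

\medskip\noindent$\bullet$ \textbf{Distances and entropy.} The distance $d_{TV}(Y,Y')$ is the supremum of $|\Pp(Y\in B)-\Pp(Y'\in B)|$ over Borel sets $B$. The distance $d_{Kol}(Y,Y')$ is the same supremum over half-lines. If $\widetilde\Pp$ has relative entropy $H$ with respect to $\Pp$, restricting both measures to the partition $\{B,B^c\}$ gives the standard inequality
\begin{equation}\label{entropy}
\widetilde\Pp(B)\log\frac1{\Pp(B)}\le H+\log2 .
\end{equation}

From now on $\phi$ and $\Phi$ are the density and distribution function of $Z$. Unless we say otherwise, the positive constants $c$, $C$ and those implied by $O(\cdot)$ and $\asymp$ are absolute. Their values need not be the same at each occurrence.

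\section{Universal optimal rate of convergence of the MLE}

We first express the error of the MLE through a single operator. Equation \eqref{model} reads $U=\alpha KU+\int_0^\cdot K(\cdot,r)\,dW_r$. Hence
\[
U_s=\int_0^sK_\alpha(s,r)\,dW_r,\qquad \cI=\|K_\alpha\|_2^2>0 .
\]
Put
\[
A=\cI^{-1/2}K_\alpha,\qquad F=\tfrac12(A+A^*),\qquad G=A^*A,
\]
so that $\tr G=\|A\|_2^2=1$. The normalized score and observed information are
\[
M:=\cI^{-1/2}\int_0^tU_s\cdot dW_s=I_2(F),\qquad
J:=\cI^{-1}\int_0^t|U_s|^2ds=1+I_2(G).
\]
We have $J>0$ almost surely, and
\[
R:=\sqrt{\cI}\,(\widetilde\alpha_t-\alpha)=M/J .
\]
Since $U$ is Gaussian, Novikov's condition holds for any multiple of $U$ on each interval of a fine enough partition of $[0,t]$. Therefore
\begin{equation}\label{mart}
\E\,e^{uM-u^2J/2}=1\qquad(u\in\R).
\end{equation}
Finally, set
\[
\eps=\|A\|\le1,\qquad a=\frac{\cI'}{\cI^{3/2}},\qquad q=\frac{\cI''}{\cI^2},\qquad v=\frac{\cV}{\cI^2},
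\]
so that $\Delta=|a|+v$, and define
\begin{equation}\label{Theta}
\Theta(z)=(1+z^2)\,\phi(z)\left(\frac a2+\frac{2q-v}{8}\,z\right).
\end{equation}

The first lemma is an operator form of the Bartlett identities; compare \citet{Mykland}.

\begin{lemma}\label{traces}
We have
\begin{gather*}
\tr F^2=\frac12,\qquad \tr FG=\frac a2,\qquad \tr G^2=\frac v2,\\
\tr F^3=\frac{3a}8,\qquad \tr F^2G=\frac{q+v}8,\qquad \tr F^4=\frac{2q+v}{16}.
\end{gather*}
Moreover,
\begin{equation}\label{sizes}
2\eps^4\le v\le2\eps^2,\qquad a^2\le v,\qquad |q|\le3v,\qquad \Delta\le4\eps .
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $\cI=\|K_\alpha\|_2^2$ by means of \eqref{resolvent}, we obtain
\begin{equation}\label{aq}
a=2\langle A^2,A\rangle,\qquad q=4\langle A^3,A\rangle+2\|A^2\|_2^2 .
\end{equation}
Also $v=\Var J=2\tr G^2=2\|A\|_4^4$. Now expand the powers of $A+A^*$. The trace is invariant under cyclic permutations and adjoints, and pure powers drop out by \eqref{trzero}. This gives $4\tr F^2=2$, $\tr FG=\langle A^2,A\rangle$, $8\tr F^3=6\langle A^2,A\rangle$, and
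\begin{align*}
4\tr F^2G&=2\langle A^3,A\rangle+\|A^2\|_2^2+\tr G^2,\\
16\tr F^4&=8\langle A^3,A\rangle+4\|A^2\|_2^2+2\tr G^2 .
\end{align*}
The six identities follow. Next, $\|G\|^2\le\tr G^2\le\|G\|\tr G$ and $\|G\|=\eps^2$, which bounds $v$. The Cauchy--Schwarz inequality gives $a^2\le4\tr F^2\tr G^2=v$. The bound on $q$ follows from \eqref{word} and \eqref{aq}. Lastly, $\Delta\le\sqrt2\,\eps+2\eps^2\le4\eps$.
\end{proof}

The next lemma is an Edgeworth expansion whose remainder is small relative to $\Delta$, whichever term of $\Delta$ dominates. Its proof uses the inversion formula of \citet{Geary} for the density of a ratio.

\begin{lemma}\label{expansion}
For every model \eqref{model} and every Borel set $B\subset\R$,
\[
\left|\Pp(R\in B)-\int_B\big(\phi(z)+\Theta'(z)\big)\,dz\right|\le C\eps\Delta .
\]
\end{lemma}

\begin{proof}
By \eqref{sizes}, the left side is bounded and $\eps\Delta\ge2\eps^5$. We may therefore assume $\eps\le1/100$. Let $z_0=1/(8\eps)$, take $|z|\le z_0$, and put $Q=F-zG$. Then $M-zJ=I_2(Q)-z$. Since $\|F\|_p\le\|A\|_p$ and $\|zG\|_p\le\frac18\|A\|_p$ for $p=2,4,\infty$, we have
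\begin{equation}\label{Qsize}
\|Q\|\le2\eps,\qquad \tfrac14\le\tr Q^2\le1,\qquad \tr Q^4\le v .
\end{equation}

\emph{Step 1: the transforms.} Let $w=\eta+is$ with $\eta=\pm1$ and $s\in\R$. Diagonalize $Q$ as in \eqref{diag}. By \eqref{Qsize}, $e^{w(M-zJ)}$ is square integrable. In the expansion $J=\sum_{j,k}\langle Ge_j,e_k\rangle\xi_j\xi_k$, the terms with $j\ne k$ are orthogonal to it by symmetry. Hence
\[
\E\,e^{w(M-zJ)}=e^{-wz}D(w),\qquad \E\big[Je^{w(M-zJ)}\big]=e^{-wz}D(w)m(w),
\]
where, with principal logarithms,
\[
\log D(w):=-\frac12\sum_j\big[\log(1-2w\mu_j)+2w\mu_j\big],\qquad
m(w):=\sum_j\frac{\langle Ge_j,e_j\rangle}{1-2w\mu_j}.
\]
As $|2\mu_j|\le\frac12$, we have $|m(w)|\le2$, $D(\eta)\le e^{2\tr Q^2}\le e^2$, and
\[
|1-2w\mu_j|^2\ge(1-2\eta\mu_j)^2(1+s^2\mu_j^2).
\]
Put $\theta=1/2500$, so that $\mu_j^2\le\theta$. By concavity, $\log(1+s^2\mu_j^2)\ge\theta^{-1}\mu_j^2\log(1+\theta s^2)$. Using $\tr Q^2\ge\frac14$, we conclude that
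\begin{equation}\label{decay}
|D(w)|\le e^2(1+\theta s^2)^{-1/(16\theta)}\le C(1+|s|)^{-20}.
\end{equation}

\emph{Step 2: the density.} By Laplace inversion, $\frac1{2\pi}\int_\R w^{-1}\E\,e^{w(M-zJ)}\,ds$ equals $\Pp(R>z)$ if $\eta=1$, and $\Pp(R>z)-1$ if $\eta=-1$. Estimate \eqref{decay} allows us to differentiate in $z$ under the integral. So $R$ has on $(-z_0,z_0)$ the density
\begin{equation}\label{density}
p(z)=\frac1{2\pi}\int_\R e^{-wz}D(w)m(w)\,ds ,
\end{equation}
and either value of $\eta$ may be used.

\emph{Step 3: expansion of the integrand.} On the half-plane $\operatorname{Re}y\le\frac12$ we have
\[
\Big|\log(1-y)+\sum_{k=1}^4\frac{y^k}k\Big|\le|y|^5,\qquad
\Big|\frac1{1-y}-1-y-y^2\Big|\le2|y|^3 .
\]
By \eqref{Qsize}, $\sum_j|\mu_j|^5\le2\eps v$ and $\sum_j\langle Ge_j,e_j\rangle|\mu_j|^3\le2\eps\|G\|_2\|Q^2\|_2\le2\eps v$. Thus, for all $s$,
\begin{align*}
\log D(w)&=w^2\tr Q^2+\tfrac43w^3\tr Q^3+2w^4\tr Q^4+O(|w|^5\eps v),\\
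m(w)&=1+2w\tr GQ+4w^2\tr GQ^2+O(|w|^3\eps v).
\end{align*}
Insert $Q=F-zG$. Words in $A$ of length at least five have trace $O(\eps v)$ by \eqref{word}, and the other terms are given by Lemma \ref{traces}. With $\rho=1+|z|+|s|$ and $x=\log D(w)-w^2/2$, we get
\begin{align*}
x&=w^2\Big(\frac{vz^2}2-az\Big)+\frac{w^3}2\big(a-(q+v)z\big)+\frac{w^4}8(2q+v)+O(\rho^8\eps v),\\
m(w)-1&=w(a-vz)+\frac{w^2}2(q+v)+O(\rho^8\eps v).
\end{align*}
In particular, $|x|+|m(w)-1|\le C\rho^8\Delta$. The inequality $|e^x-1-x|\le|x|^2\max(1,|e^x|)$ and \eqref{decay} give
\[
|D(w)-e^{w^2/2}(1+x)|\le C|x|^2(1+|s|)^{-20}.
\]
Since $\Delta^2\le4\eps\Delta$, it follows that
\begin{equation}\label{lin}
\big|D(w)m(w)-e^{w^2/2}(1+\ell(w))\big|\le C\eps\Delta\,\rho^{16}(1+|s|)^{-20},
\end{equation}
where
\begin{align*}
\ell(w)={}&a\Big(\frac{w^3}2-zw^2+w\Big)+q\Big(\frac{w^4}4-\frac{zw^3}2+\frac{w^2}2\Big)\\
&+v\Big(\frac{w^4}8-\frac{zw^3}2+\frac{(z^2+1)w^2}2-zw\Big).
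\end{align*}

\emph{Step 4: inversion.} We have $\frac1{2\pi}\int_\R w^ke^{w^2/2-wz}ds=H_k(z)\phi(z)$, where $H_0,\dots,H_4$ are the Hermite polynomials $1$, $z$, $z^2-1$, $z^3-3z$, $z^4-6z^2+3$. Replacing $w^k$ by $H_k(z)$ in $\ell(w)$ produces
\[
\frac a2(z-z^3)+\frac{2q-v}8(1+2z^2-z^4)=\frac{\Theta'(z)}{\phi(z)} .
\]
Choose $\eta$ with $\eta z=|z|$. Then \eqref{density} and \eqref{lin} yield
\[
|p(z)-\phi(z)-\Theta'(z)|\le C\eps\Delta\,(1+|z|)^{16}e^{-|z|}\qquad(|z|<z_0).
\]
For the remaining range, Step 1 gives $\Pp(\pm R\ge z_0)\le\E\,e^{\pm M-z_0J}\le e^{2-z_0}$. Also $\int_{|z|\ge z_0}(\phi+|\Theta'|)\,dz\le Ce^{-z_0}$. Since $e^{-z_0}\le C\eps^5\le C\eps\Delta$, the lemma follows.
\end{proof}

The function $\Theta$ involves $v$ only through $2q-v$, so Lemma \ref{expansion} alone does not give a lower bound of order $\Delta$. The following lemma supplies two ways of controlling $q$.

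\begin{lemma}\label{nocancel}
\textup{(i)} In a one-signed system \eqref{system}, $0\le q\le4\eps|a|$.

\noindent\textup{(ii)} In any model \eqref{model}, suppose that $\eps\le\frac12$, and let $\beta=\alpha+u\,\cI(\alpha)^{-1/2}$ with $|u|\le1$. Then
\[
\eps(\beta)\le3\eps,\qquad \Delta(\beta)\le C\Delta,\qquad a(\beta)=a+qu+O(\eps\Delta),
\]
where quantities without an argument are evaluated at $\alpha$.
\end{lemma}

\begin{proof}
(i) The kernel of $A$ is a diagonal matrix with entries
\[
A_k(s,r)=\cI^{-1/2}\,\frac{b_k(s)\sigma_k(r)}{\sigma_k(s)}\exp\int_r^s\big(h_k(y)+\alpha b_k(y)\big)dy,\qquad r<s .
\]
Put $\tau(k,s,r)=\cI^{-1/2}\int_r^sb_k(y)\,dy$. By the second identity in \eqref{resolvent}, the kernel of $A^{j+1}$ has entries $A_k(s,r)\tau(k,s,r)^j/j!$. Let $\nu_j$ be the $j$-th moment of $|\tau|$ under the probability measure $A_k(s,r)^2\,ds\,dr$ on $\{1,\dots,N\}\times\{r<s\}$. Since $\tau$ has constant sign, \eqref{aq} gives
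\[
|a|=2\nu_1,\qquad q=4\nu_2 .
\]
Moreover,
\[
\nu_4=4\|A^3\|_2^2\le4\eps^2\|A^2\|_2^2=4\eps^2\nu_2 .
\]
By H\"older's inequality, $\nu_2^3\le\nu_1^2\nu_4\le4\eps^2\nu_1^2\nu_2$. Hence $\nu_2\le2\eps\nu_1$, which is the claim.

(ii) By \eqref{resolvent}, $\cI(\alpha)^{-1/2}K_\beta=A(1-uA)^{-1}$. Each Schatten norm of this operator lies between $\frac23$ and $2$ times the same norm of $A$. Thus $\eps(\beta)\le3\eps$, $v(\beta)\le81v$, and
\[
f(u):=\frac{\cI(\beta)}{\cI(\alpha)}=\sum_{j,k\ge0}u^{j+k}\langle A^{j+1},A^{k+1}\rangle\ge\frac49 .
\]
By \eqref{word}, $|\langle A^{j+1},A^{k+1}\rangle|\le\eps^{j+k-2}v$ when $j+k\ge3$. Together with \eqref{aq}, this gives $f'(u)=a+qu+O(\eps v)$, and therefore $f(u)=1+O(\eps)$. So
\[
a(\beta)=f'(u)f(u)^{-3/2}=a+qu+O(\eps\Delta).
\]
The bound on $\Delta(\beta)$ follows from $|q|\le3v$.
\end{proof}

When $\eps$ is not small, the expansion carries no information. We treat that case through the tails of $R$.

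\begin{lemma}\label{tail}
For every model \eqref{model} and every $z>0$,
\[
-\log\Pp(R>z)\le60\big(\log\det(1+4z^2G)+\log2\big).
\]
\end{lemma}

\begin{proof}
Let $Y=M-zJ$ and $\psi(s)=\log\E\,e^{sY}$. By \eqref{mart}, $\psi(0)=\psi(2z)=0$. Since $\E Y=-z\neq0$, this shows that $Y$ is not constant. The function $\psi$ is finite and continuous on $[0,2z]$ and smooth in the interior. So $\psi'(s)=0$ for some $s\in(0,2z)$.

Define $d\widetilde\Pp=e^{sY-\psi(s)}d\Pp$. Under $\widetilde\Pp$ the mean of $Y$ is $\psi'(s)=0$, so the relative entropy of $\widetilde\Pp$ is $-\psi(s)$. Write $Y=\sum_j\mu_j(\xi_j^2-1)-z$ as in \eqref{diag}. Under $\widetilde\Pp$, the variables $\zeta_j=(1-2s\mu_j)^{1/2}\xi_j$ are independent and standard normal. As $Y$ is centered under $\widetilde\Pp$,
\[
Y=\sum_j\frac{\mu_j}{1-2s\mu_j}\,(\zeta_j^2-1).
\]
Thus $\widetilde\Pp(R>z)=\widetilde\Pp(Y>0)\ge1/60$ by \eqref{PZ}.

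To bound the entropy, note that $sz/2+s^2/4\le2z^2$. By the Cauchy--Schwarz inequality and \eqref{mart} with $u=-s$,
\[
\det(1+4z^2G)^{-1/2}=\E\,e^{-2z^2J}
\le\E\Big[\big(e^{sY}\big)^{1/2}\big(e^{-sM-s^2J/2}\big)^{1/2}\Big]\le e^{\psi(s)/2}.
\]
Hence $-\psi(s)\le\log\det(1+4z^2G)$, and \eqref{entropy} completes the proof.
\end{proof}

The next proof uses the known fact that a limit of double integrals is a double integral plus an independent Gaussian variable; see \citet{NPoly}. The additional point is that the Volterra property determines the variance of this Gaussian variable.

\begin{lemma}\label{rigid}
For every $\eps_1>0$ there is $c(\eps_1)>0$ such that $d_{Kol}(R,Z)\ge c(\eps_1)$ in every model \eqref{model} with $\eps\ge\eps_1$.
\end{lemma}

\begin{proof}
Suppose not. Then there are models with operators $A_n$ such that $\|A_n\|_2=1$, $\|A_n\|\ge\eps_1$, and $R_n=M_n/J_n$ converges in law to $Z$.

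\emph{Step 1: a limit operator.} The positive operator $A_n^*A_n+A_nA_n^*$ has trace $2$. Identify the $n$-th Hilbert space with $\ell^2$ so that the first $n$ basis vectors are eigenvectors for its $n$ largest eigenvalues, in decreasing order. Let $\Pi_k$ be the projection on the first $k$ coordinates. For $k\le n$, both $\|A_n(1-\Pi_k)\|^2$ and $\|A_n^*(1-\Pi_k)\|^2$ are at most $2/k$. Therefore
\[
\|A_n-\Pi_kA_n\Pi_k\|\le2\sqrt{2/k}.
\]
By a diagonal extraction, we may assume that $A_n$ converges in operator norm. In the rest of this proof $A$ denotes the limit, $F=\frac12(A+A^*)$ and $G=A^*A$. We have $\|A\|\ge\eps_1$, and $\|A\|_2\le1$ by Fatou's lemma. So
\[
\gamma:=1-\|A\|_2^2\in[0,1).
\]

Since $\|A_n-A\|_3^3\le4\|A_n-A\|\to0$, the trace of every word of length at least three converges. In particular, $\tr A^k=0$ for all $k\ge3$. If $\lambda_j$ are the nonzero eigenvalues of $A$, Lidskii's theorem shows that the meromorphic function $y\mapsto\sum_j\lambda_j^3/(1-y\lambda_j)$ vanishes near $0$. It therefore has no poles, so $A$ has no nonzero eigenvalue. Applying Lidskii's theorem again, we get $\tr A^2=0$. Hence
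\begin{equation}\label{defect}
2\tr F^2=\tr G=1-\gamma .
\end{equation}

\emph{Step 2: the case $\gamma=0$.} Here $A_n\to A$ weakly in the Hilbert--Schmidt class, and the norms are equal. So $\|A_n-A\|_2\to0$ and $\|G_n-G\|_1\to0$. Passing to the limit in Lemma \ref{tail} gives
\[
-\log\big(1-\Phi(z)\big)\le60\Big(\sum_j\log(1+4z^2g_j)+\log2\Big)\qquad(z>0),
\]
where $g_j$ are the eigenvalues of $G$. As $\sum_jg_j<\infty$, the right side is $o(z^2)$ as $z\to\infty$, by dominated convergence. The left side is equivalent to $z^2/2$, a contradiction.

\emph{Step 3: the case $0<\gamma<1$.} Fix $z>0$. The variable $M_n-zJ_n$ has mean $-z$. By \eqref{defect}, its variance satisfies
\[
1-4z\tr F_nG_n+2z^2\tr G_n^2\longrightarrow\gamma+2\tr(F-zG)^2 .
\]
Its higher cumulants converge to those of $I_2(F-zG)$. By the method of moments, it converges in law to $I_2(F-zG)-z+\sqrt\gamma\,Z$, with $Z$ independent of the double integrals. This limit has a density. Put $S=\tr G+I_2(G)$, so that $1+I_2(G)=\gamma+S$. We obtain
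\[
1-\Phi(z)=\Pp\big(I_2(F)+\sqrt\gamma\,Z>z(\gamma+S)\big)\qquad(z>0).
\]
Choose $\eta>0$ with $\gamma+\eta<\sqrt\gamma$. The variable $S$ is a sum of independent $\chi_1^2$ variables with summable nonnegative weights, so $\Pp(S\le\eta)>0$. Hence $p_0:=\Pp(S\le\eta,\ I_2(F)\ge-y)>0$ for some finite $y$. By independence,
\[
1-\Phi(z)\ge p_0\left[1-\Phi\Big(\frac{(\gamma+\eta)z+y}{\sqrt\gamma}\Big)\right]\qquad(z>0).
\]
This is false for large $z$, because $(\gamma+\eta)/\sqrt\gamma<1$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
There are absolute constants $0<c<C<\infty$ such that the following statements hold for every $N\ge1$, $t>0$, $\alpha\in\R$ and every model \eqref{model}.
\begin{itemize}
\item[\textup{(i)}] We have $\dK(\alpha)\le\dT(\alpha)\le C\Delta(\alpha)$. More precisely, with $\Theta$ as in \eqref{Theta},
\[
\Big|\dK(\alpha)-\sup_z|\Theta(z)|\Big|+\Big|\dT(\alpha)-\frac12\int_\R|\Theta'(z)|\,dz\Big|
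\le C\eps\Delta(\alpha)\le C\Delta(\alpha)^{5/4}.
\]
\item[\textup{(ii)}] If the model is a one-signed system \eqref{system}, then
\[
c\,\Delta(\alpha)\le\dK(\alpha)\le\dT(\alpha)\le C\,\Delta(\alpha).
\]
\item[\textup{(iii)}] With no assumption on the kernel, and with suprema over $|\beta-\alpha|\le\cI(\alpha)^{-1/2}$,
\[
c\,\Delta(\alpha)\le\sup_\beta\dK(\beta)\le\sup_\beta\dT(\beta)\le C\,\Delta(\alpha).
\]
\item[\textup{(iv)}] Along any sequence of dimensions, horizons, kernels and parameter values, the variable $\sqrt{\cI}\,(\widetilde\alpha_t-\alpha)$ converges in law to $Z$ if and only if $\cV/\cI^2\to0$. In that case it converges in total variation.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{expansion} to half-lines and to all Borel sets. Since $\int_\R\Theta'=0$, we have $\sup_B|\int_B\Theta'|=\frac12\int_\R|\Theta'|$. By \eqref{sizes}, this integral is at most $C\Delta$, and $\eps\le\min(1,\Delta^{1/4})$.

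(ii) We have $\max_\pm|\Theta(\pm1)|=\phi(1)\big(|a|+\frac14|2q-v|\big)$. So (i) gives, in every model,
\begin{equation}\label{key}
|a|+|2q-v|\le C\dK(\alpha)+C\eps\Delta .
\end{equation}
In a one-signed system, Lemma \ref{nocancel}(i) then yields
\[
\Delta\le|a|+|2q-v|+2q\le C\dK(\alpha)+C\eps\Delta .
\]
If $\eps$ is below a small absolute constant $\eps_1$, the last term can be absorbed in the left side. If $\eps\ge\eps_1$, Lemma \ref{rigid} and the bound $\Delta\le4$ give $\dK(\alpha)\ge c(\eps_1)\Delta/4$.

(iii) If $\eps\le\frac12$, the upper bound follows from (i) and Lemma \ref{nocancel}(ii). If $\eps>\frac12$, it is trivial because $\Delta\ge\frac18$.

For the lower bound, suppose first that $\eps\le\frac12$, and let $\beta=\alpha+\cI(\alpha)^{-1/2}$. Inequality \eqref{key} at $\beta$ and Lemma \ref{nocancel}(ii) give $|a+q|\le C\dK(\beta)+C\eps\Delta$. Combining this with \eqref{key} at $\alpha$, we get
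\[
\Delta\le3|a|+|2q-v|+2|a+q|\le C\big(\dK(\alpha)+\dK(\beta)\big)+C\eps\Delta .
\]
As in (ii), we absorb the last term when $\eps$ is below a small absolute constant, and we use Lemma \ref{rigid} for all larger $\eps$.

(iv) If $v\to0$, then $\Delta\le\sqrt v+v\to0$ and (i) applies. Conversely, convergence in law to $Z$ implies $\dK\to0$, since $\Phi$ is continuous. Lemma \ref{rigid} then forces $\eps\to0$, and $v\le2\eps^2$.
\end{proof}

The constant $c$ is not effective, because Lemma \ref{rigid} is proved by compactness. The expansions in (i) do not use that lemma. We now return to the bridge.

\begin{theorem}\label{bridgethm}
Let $\alpha\in\R$ and $0<t<T$, and suppose that $N\ge1$ independent copies of \eqref{bridge} are observed on $[0,t]$. Put $\Lambda=(2\alpha-1)\log\frac T{T-t}$. Then, with absolute constants,
\begin{equation}\label{rates}
\dK(\alpha)\asymp\dT(\alpha)\asymp
\begin{cases}
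\dfrac1{\sqrt{N\Lambda}}&\text{if }\Lambda\ge1,\\[3mm]
\dfrac{(1+|\Lambda|)\,e^{\Lambda/2}}{\sqrt N}+\dfrac1N&\text{if }\Lambda\le1 .
\end{cases}
\end{equation}
If $N=1$ and $\Lambda\ge1$, then
\begin{equation}\label{exact}
\dK(\alpha)=\sqrt{\frac2{\pi e\Lambda}}+O\Big(\frac1\Lambda\Big),\qquad
\dT(\alpha)=\frac{4e^{-1/2}-1}{\sqrt{2\pi\Lambda}}+O\Big(\frac1\Lambda\Big).
\end{equation}
For fixed $\alpha>\frac12$ and $T$, the expansions \eqref{exact} also hold as $t\uparrow T$ for the statistic in \eqref{EM}. In that case $\Lambda$ may be replaced by $(2\alpha-1)|\log(T-t)|$, and the constants in the remainders depend on $\alpha$ and $T$.
\end{theorem}

\begin{proof}
For one path, $K_\alpha(s,r)=-(T-s)^{\alpha-1}(T-r)^{-\alpha}$. Let $L=\log\frac T{T-t}$. The substitution $s=T(1-e^{-Lx})$ induces an isometry from $L^2([0,t])$ onto $L^2([0,1])$. It carries $K_\alpha$ to $-L\Gamma$, where $\Gamma$ has kernel $e^{-\Lambda(x-y)/2}\mathbf 1_{\{y<x\}}$. Set
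\[
g(\Lambda):=\|\Gamma\|_2^2=\int_0^1(1-x)e^{-\Lambda x}dx .
\]
For $N$ paths the operator is a direct sum of $N$ copies, so
\[
\cI=NL^2g(\Lambda),\qquad a=\frac{2g'(\Lambda)}{\sqrt N\,g(\Lambda)^{3/2}},\qquad
\eps^2=\frac{\|\Gamma\|^2}{Ng(\Lambda)},\qquad v=\frac{2\|\Gamma\|_4^4}{Ng(\Lambda)^2}.
\]

Suppose that $\Lambda\ge1$. Then $g\asymp\Lambda^{-1}$ and $-g'\asymp\Lambda^{-2}$, and Young's inequality gives $\|\Gamma\|\le2/\Lambda$. Hence $|a|\asymp(N\Lambda)^{-1/2}$ and $v\le2\eps^2\le C/(N\Lambda)$.

Suppose that $\Lambda\le1$. The formulas
\[
g(\Lambda)=e^{-\Lambda}\int_0^1ye^{\Lambda y}dy,\qquad -g'(\Lambda)=e^{-\Lambda}\int_0^1y(1-y)e^{\Lambda y}dy
\]
show that $g\asymp-g'\asymp e^{-\Lambda}(1+|\Lambda|)^{-2}$. Thus $|a|\asymp N^{-1/2}(1+|\Lambda|)e^{\Lambda/2}$. The block of $\Gamma$ on $\{y<\frac12<x\}$ has rank one, so
\[
g(\Lambda)\ge\|\Gamma\|_4^2\ge\|\Gamma\|^2\ge e^{-\Lambda}\Big(\int_0^{1/2}e^{\Lambda y}dy\Big)^2\ge c\,g(\Lambda).
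\]
Hence $v\asymp1/N$. The system is one-signed, so Theorem \ref{main}(ii) gives \eqref{rates} in both cases.

Now let $N=1$ and $\Lambda\ge1$. From $g(\Lambda)=(e^{-\Lambda}-1+\Lambda)/\Lambda^2$ we get $a=-2\Lambda^{-1/2}+O(\Lambda^{-3/2})$. The quantities $v$, $q$ and $\eps\Delta$ are all $O(1/\Lambda)$. So in Theorem \ref{main}(i) we may replace $\Theta(z)$ by $-\Lambda^{-1/2}(1+z^2)\phi(z)$, at a cost $O(1/\Lambda)$. The function $(1+z^2)\phi(z)$ has derivative $(z-z^3)\phi(z)$. Its maximum is therefore $2\phi(1)$, and its total variation is $8\phi(1)-2\phi(0)$. This proves \eqref{exact}.

Finally, fix $\alpha>\frac12$ and $T$. As $t\uparrow T$, we have $\Lambda=(2\alpha-1)|\log(T-t)|+O(1)$ and $\cI=|\log(T-t)|/(2\alpha-1)+O(1)$, with constants depending on $\alpha$ and $T$. The statistic in \eqref{EM} is thus $-\theta_tR$ with $\theta_t=1+O(1/|\log(T-t)|)$. Replacing $R$ by $-\theta_tR$ changes either distance by at most $d_{TV}(Z/\theta_t,Z)=O(|\theta_t-1|)$.
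\end{proof}

\begin{remark}\label{sign}
The sign condition in Theorem \ref{main}(ii) cannot be removed. In \eqref{system}, take $N$ even, $h_k=0$, $\sigma_k=1$, $t=r+1$ and $b_k=(-1)^k\mathbf 1_{[r,r+1]}$. At $\alpha=0$ we have $\cI=N(r+\frac12)$, $\cI'=0$, and
\begin{align*}
\cI''&=4N\int_0^1\Big(rx^2+\frac{x^3}3\Big)dx=\frac N3(4r+1),\\
\cV&=2N\int_0^1\!\!\int_0^1(r+x\wedge y)^2\,dx\,dy=\frac N3(6r^2+4r+1).
\end{align*}
For $r=(2+\sqrt{10})/6$ this gives $2\cI''=\cV$, so $\Theta$ vanishes identically. Here $\Delta(0)\asymp N^{-1}$ and $\eps\asymp N^{-1/2}$. Theorem \ref{main}(i) therefore gives $\dT(0)=O(N^{-3/2})$, which is of smaller order than $\Delta(0)$.
\end{remark}

\end{document}
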